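# The Complexity of Decentralized Control When Agents Take Turns Observing the State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperating agents that each see the exact state of a Markov decision process on a fixed, nonempty periodic schedule, and see nothing at other times. If two agents both see the state at even times, planning with a unary horizon is in P. We show that if one of them sees it at odd times instead, the problem is NEXP-complete, even when actions have no effect on the state. More generally, we classify every such schedule as giving a problem that is in P, NP-complete, or NEXP-complete. The last case arises when no time is observed by all agents. For each schedule of that kind, we also show that no algorithm approximates the long-run average reward to within a certain constant, even for uncontrolled irreducible chains. With two agents, it is undecidable whether this reward is 1 or at most ε, for any fixed 0 < ε < 1.

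## 1 Introduction

Bernstein, Givan, Immerman and Zilberstein (2002) proved that finite-horizon planning for two agents is NEXP-complete even in a DEC-MDP, where the agents' observations together determine the state. Their process keeps a secret from each agent. It stores the index of an address bit, hides that index throughout the run, and uses it to catch an agent that lies. They contrast this result with algorithms that assume frequent sharing of state information (Hsu & Marcus, 1982; Ooi & Wornell, 1996).

Does hardness require lasting secrets? We show that it does not. Let one agent see the whole state at odd times and the other see it at even times. Each is then shown everything the process remembers every second step, and neither is ever more than one step out of date. Planning is nevertheless NEXP-complete, although it would be in P if the agents looked at the same times.

We treat all fixed periodic schedules of exact observations in which every agent observes at least once per period. Call an interval of times *unsynchronized* if some agent observes during it, but no time in it is observed by all the agents that observe during it. Our results are as follows.

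| Schedule | Finite horizon, in unary | Long-run average reward |
|---|---|---|
| No unsynchronized interval | in P | computable |
| An unsynchronized interval, but some time observed by all | NP-complete | computable |
| No time observed by all | NEXP-complete | not approximable within some constant |

Every lower bound in the table holds for *uncontrolled* processes, whose transitions ignore the actions. The agents therefore cannot signal to each other, and the echo phase of Bernstein et al. is unavailable. The last row includes, for example, $m\ge2$ agents of which the $i$th misses only the times congruent to $i$ modulo $m$.

The long-run bound takes the most work. An uncontrolled irreducible chain cannot punish a mistake by entering a trap, so one might expect rare events to have little effect on its value. We show that arbitrarily rare events can permanently destroy the agents' ability to agree.

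Several earlier results are close to ours. Goldman and Zilberstein (2004) and Allen and Zilberstein (2009) classify DEC-MDPs by independence properties. Rabinovich, Goldman and Rosenschein (2003) study the hardness of approximating general DEC-MDPs. Madani, Hanks and Condon (2003) prove that long-run POMDP values cannot be approximated, using both control and a hidden state. Rossi and Shell (2022) study periodic exact observations for a single agent.

For nonstochastic games, Berwanger and Mathew (2017) show that coordination is decidable when the state repeatedly becomes common knowledge. Berwanger and van den Bogaard (2015) show that sure winning is undecidable for two passive observers that must agree. Their result allows arbitrary observation functions and has no probabilistic gap. Like them, we use chains of indistinguishable histories, an idea going back to Halpern and Moses (1990) and Rubinstein (1989). Simulating computation by changing one letter of a word at a time appears in Wrochna (2018). We know of no earlier NEXP-hardness or undecidability result for agents that all observe the exact state on a fixed periodic schedule.

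Section 2 states the results from complexity theory that we use. Section 3 defines the model and proves the upper bounds. Sections 4 and 5 contain the finite-horizon and long-run lower bounds, and Section 6 discusses what remains open.

## 2 Computational Complexity

Hardness refers to polynomial-time many-one reductions. A promise problem is hard for a class if every language in the class reduces to instances that satisfy the promise. We use two standard theorems.

**Fact 1** (Babai, Fortnow & Lund, 1991). *Every language in NEXP has a probabilistic polynomial-time verifier that makes nonadaptive queries to a Boolean oracle. For inputs in the language, some oracle is accepted with probability 1. For other inputs, every oracle is accepted with probability at most 1/2.*

In a *two-player game*, a pair of questions is drawn from a finite distribution. Each player answers after seeing only its own question, and a predicate of the questions and answers decides whether they win. The *value* is the largest winning probability.

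**Fact 2** (Raz, 1998). *For all $\delta,\varepsilon>0$ and $a\ge1$ there is a $j$ with the following property. If a two-player game has at most $a$ answers per player and value at most $1-\delta$, then the probability of winning all of $j$ independent copies played in parallel is at most $\varepsilon$.*

## 3 Sampled Models

A *schedule* consists of a period $K$ and nonempty sets $Z_1,\dots,Z_m$ of positive integers, such that $t\in Z_i$ if and only if $t+K\in Z_i$. Agent $i$ *samples* the times in $Z_i$ and *misses* the others. A *common time* is an element of $\bigcap_i Z_i$. The schedule is fixed and is not part of the input.

A *process* is a tuple $\langle S,s_0,A_1,\dots,A_m,P,R\rangle$, where

- $S$ is a finite state set, and the initial state $s_0$ is known to all agents;
- $A_i$ is the finite action set of agent $i$;
- $P(s,a,s')$ is a table of rational transition probabilities for joint actions $a$;
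- $R(s,a)\in[0,1]$ is a table of rational rewards.

The process is *uncontrolled* if $P$ does not depend on $a$.

**Definition:** The *view* of agent $i$ at time $t$ consists of $t$ and the states $s_r$ with $r\in Z_i$ and $r\le t$. A joint policy maps each agent's views to its actions. We write $V_T$ for the maximum of $\mathbb E\sum_{t<T}R(s_t,a_t)$ over joint policies. The *long-run value* is $\limsup_T V_T/T$.

Randomization cannot increase $V_T$, since the random choices can be fixed to their best values. The *planning problem* asks, given a process, a horizon $T$ in unary and a rational threshold, whether $V_T$ reaches the threshold.

Adding $t\bmod K$ to the state and giving a null observation at missed times produces a DEC-POMDP in the sense of Bernstein et al. It is a DEC-MDP if every time is sampled by someone, as in the odd/even schedule. Their convention $T<|S|$ can be met by adding unreachable states.

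**Theorem 1** *For every schedule, the planning problem is in NEXP. If there is a common time, the problem is in NP and the long-run value is computable. If no interval is unsynchronized, the problem is in P.*

**Proof:** The first statement follows from Theorem 1 of Bernstein et al.

For the others, suppose that all agents whose policies remain to be chosen sample time $c$. Conditional on the entire history through $c$, their behavior is a joint policy for the problem that starts from $s_c$ at time $c$. Conversely, they can all switch to an optimal policy for that problem. The optimization therefore *splits* at $c$: we may solve the later part for each $s_c$ and use its values as terminal rewards for the earlier part.

If there is a common time, splitting at all common times leaves pieces of length at most $K$. Some optimal policy then uses only the clock, the state at the start of the current piece, and the samples taken since. It has polynomial size and can be evaluated in polynomial time. Moreover, the process seen at one common time per period is a finite MDP whose actions are $K$-step joint policies. Its optimal gain is computable (Puterman, 1994), and hence so is the long-run value.

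Now suppose that no interval is unsynchronized. Every agent samples in $\{1,\dots,K\}$, so there is a common time. We solve the pieces from last to first. Consider a piece from time $a$ to time $b$, with a given starting state and terminal rewards. Any agent that samples nothing strictly between $a$ and $b$ simply follows an action sequence. Try all of the polynomially many choices of these sequences. If no agents remain, evaluate the resulting Markov chain. Otherwise the remaining agents all sample some $c$ with $a<c<b$, so we split at $c$ and recurse. The recursion has depth at most $K$ and polynomial branching, and all numbers have polynomial length. ∎

## 4 Sampling Without a Common Time is NEXP-Hard

### 4.1 The RING Problem

We reduce from a variant of tiling in which constraints may span long distances. An instance of RING consists of an integer $n\ge1$ in unary, disjoint finite sets $U_1,U_2$ of *layers*, and a nonempty list $E$ of constraints. Let $L=\{1,2,3\}$. A constraint is a tuple $e=(v_1,v_2,h,C)$ with $v_1\in U_1$, $v_2\in U_2$, $h\in\mathbb Z_{2^n}$ and $C\subseteq L^2$.

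A *vertex* is a pair $(v,x)$ consisting of a layer and an element of $\mathbb Z_{2^n}$. For each constraint $e$ and each $x$, the *edge* $(e,x)$ has first endpoint $(v_1,x)$ and second endpoint $(v_2,x+h)$. A labeling $f$ of the vertices by $L$ *satisfies* this edge if $(f(v_1,x),f(v_2,x+h))\in C$.

**Lemma 1** *Deciding whether all edges can be satisfied is NP-hard when $n=1$. For general $n$, it is NEXP-hard to distinguish satisfiable instances from those in which every labeling violates at least a certain inverse-polynomial fraction of the edges.*

The proof combines standard techniques and appears in Appendix A.

### 4.2 Overview of the Reduction

The process spells out a random edge bit by bit, repeating each bit long enough for every agent to see it. At a random moment it forgets one endpoint and goes on spelling only the other. At the end, the agents must agree on labels for whatever the process still describes.

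Moving the moment of forgetting by one step changes exactly one state of the trajectory. Some agent misses that state, and so must answer as before. Because the agents have to agree, they must all keep the same label. In this way the label of a vertex is carried to every edge that contains it.

### 4.3 Formal Presentation of the Reduction

We use $N=n\ell$ consecutive times, called *positions* $1,\dots,N$ and grouped into $n$ *cells* of length $\ell$. We need a nonempty set of *participants* with two properties:

- **(S1)** Every participant samples a position in every cell.
- **(S2)** Every position is missed by some participant.

If the schedule has no common time, take $\ell=K$, start at time 1, and let all agents participate. This works for every $n$. If the schedule merely has an unsynchronized interval, take $n=1$ and use that interval as the only cell. The process idles until the interval begins, and the participants are the agents that sample in it.

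**The states.** Number bits from the least significant, and let position $p$ lie in cell $b$.

- The *short letter* of a vertex $(v,y)$ at $p$ records $p$, $v$ and the $b$th bit of $y$.
- The *long letter* of an edge $(e,x)$ at $p$ records $p$, $e$, the $b$th bits of $x$ and $x+h$, and the carry out of that bit in the addition.

Apart from idle states, the states are these letters. There are polynomially many.

**The transitions.** For $\sigma\in\{1,2\}$ and $0\le\tau\le N$, let $w(e,x,\sigma,\tau)$ be the word that has the long letters of $(e,x)$ in its first $\tau$ positions and the short letters of the $\sigma$th endpoint in the rest. The trajectory is this word for a uniformly random $(e,x,\sigma,\tau)$.

**Lemma 2** *This random word is a Markov chain whose transition table is computable in polynomial time.*

**Proof:** For a fixed $e$, both $x$ and $x+h$ are uniform, and the first $b$ bits of either determine the first $b$ bits of the other.

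Suppose a prefix ends in a short letter. Whatever preceded that letter, the word continues with short letters of the same layer. It repeats the current bit until the cell ends and uses fresh uniform bits in later cells.

Suppose instead that it ends in a long letter at $p<N$. The prefix reveals only $e$, the bits of $x$ so far, and the fact that $\tau\ge p$. The next letter is therefore short with probability $1/(N-p+1)$, and in that case $\sigma$ is uniform. If a new cell begins, the next bit of $x$ is uniform. Together with the current letter, it determines the next bit of $x+h$ and the next carry. The distribution of the first letter is computed in the same way. ∎

**The rewards.** A participant's action is a pair in $L^2$. All rewards are 0 except at position $N$, where the agents *win* reward 1 in the following cases:

- The letter is short with layer in $U_\sigma$, and the participants' actions agree in component $\sigma$.
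- The letter is long with constraint $(v_1,v_2,h,C)$, and all participants play the same pair, which lies in $C$.

The horizon ends after this reward.

### 4.4 Formal Correctness Argument

**Lemma 3** *If a labeling $f$ satisfies all edges, then $V_T=1$.*

**Proof:** By (S1), a participant that has seen only long letters knows the edge. It plays the labels of both endpoints. A participant that has seen a short letter knows the layer, and hence $\sigma$. It can then read every bit of the $\sigma$th endpoint from its samples, long or short. It plays that endpoint's label in component $\sigma$.

In either case component $\sigma$ is the label of the $\sigma$th endpoint, so the agents win when $\tau<N$. When $\tau=N$, they all play the same pair in $C$. ∎

**Lemma 4** *If a joint policy loses with probability $\eta$, then some labeling violates at most a $2(N+1)\eta$ fraction of the edges.*

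**Proof:** Fix one participant. For $v\in U_\sigma$, let $f(v,y)$ be component $\sigma$ of its final action on the all-short word of $(v,y)$.

For all but a $2(N+1)\eta$ fraction of the edges $(e,x)$, the policy wins on $w(e,x,\sigma,\tau)$ for every $\sigma$ and $\tau$. Take such an edge and fix $\sigma$. On each of these words the participants agree in component $\sigma$. Call the agreed label $\lambda_\tau$.

The words for $\tau-1$ and $\tau$ differ only at position $\tau$. By (S2), some participant has the same view of both, so $\lambda_{\tau-1}=\lambda_\tau$. Thus $\lambda_N=\lambda_0$, which is the label that $f$ gives the $\sigma$th endpoint.

The all-long word is the same for both values of $\sigma$. On it the participants therefore play the two endpoint labels. They win, so $f$ satisfies the edge. ∎

**Theorem 2** *Fix a schedule.*

1. *If some interval is unsynchronized, planning is NP-hard for uncontrolled processes.*
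2. *If there is no common time, it is NEXP-hard to distinguish $V_T=1$ from $V_T\le1-1/p$ for uncontrolled processes, where $p$ is a certain polynomial in the input size.*
3. *If there is no common time and control is allowed, it is NEXP-hard to distinguish $V_T=1$ from $V_T\le\varepsilon$, for every fixed $0<\varepsilon<1$.*

*Nine actions per agent suffice in each case.*

**Proof:** The first two parts follow from Lemmas 1–4.

For the third, play $\lceil p\ln(1/\varepsilon)\rceil$ rounds in succession. A win at position $N$ starts the next round, and a loss leads to an absorbing state. Only a win in the last round is rewarded. Since $K$ divides $N$, every round has the same schedule. Conditional on the trajectory of the earlier rounds, the agents' behavior is a joint policy for one round. The value is therefore either 1 or at most $(1-1/p)^{p\ln(1/\varepsilon)}\le\varepsilon$. ∎

**Corollary 1** *For a fixed schedule, planning is NEXP-complete if there is no common time, NP-complete if there is both a common time and an unsynchronized interval, and in P otherwise.*

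## 5 The Long-Run Value is Not Approximable

Throughout this section the schedule has no common time, so $K\ge2$. Cells are consecutive groups of $K$ times starting at time 1, and (S1) and (S2) hold with all agents participating.

### 5.1 Overview of the Reduction

We reduce from the halting problem. The state contains a point of a Boolean cube, given only up to complementation. The point takes small random steps, and the agents are paid for choosing the same one of its two representatives. They can do so by following the point from its known origin.

From time to time the point also makes a jump, again given only up to complementation. The jump is determined by a vertex of a graph, which the process spells out as in Section 4. To stay in agreement, the agents need to orient the jumps consistently along the edges of this graph. They can do so exactly when a given machine does not halt.

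If the machine halts, the inconsistency may show up only in very rare words. We prove that its effects accumulate and cannot be repaired, so that the eventual loss is bounded below by a constant independent of the machine.

### 5.2 Formal Presentation of the Reduction

Let $D=4K$. We work in $\mathbb F_2^D$ with Hamming distance. Write $\mathbf 1$ for the all-ones vector and $[z]=\{z,z+\mathbf 1\}$. For $0\le j\le D$, let $u(j)$ have ones in exactly its first $j$ coordinates.

**The graph.** Take a deterministic one-tape Turing machine started on a blank tape. Encode its configurations on $k$ tape cells as words in $\Gamma^k$ in the usual way. Halting configurations have no successor.

The vertices are the pairs $(j,x)$ with *layer* $0\le j\le D$ and $x\in\Gamma^k$ for some $k\ge1$. Edges join words of equal length and have the following $D+1$ types:

- For each $j\le D-2$, there is an edge from $(j,x)$ to $(j+1,x)$ if $x$ is a halting configuration.
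- There is an edge from $(D-1,x)$ to $(D,y)$ if $x$ is halting and $y$ is the initial configuration.
- There is a *twisted* edge from $(D,x)$ to $(0,y)$ if $y=x$ or $y$ is the successor of $x$.

Each type is recognized by a deterministic finite automaton that reads the two words in parallel. Walks may traverse edges in either direction.

**The letters.** A letter records its place in the cell, a flag saying whether the cell is *last*, and a content. A *short* content is a layer and a symbol of $\Gamma$. A *long* content is an edge type, a pair of symbols, and the state of that type's automaton after reading the pair.

A *block* is a sequence of cells in which exactly the final cell is flagged last, subject to these rules:

1. Within a cell the flag is constant. The content is repeated, except that a long content may be replaced by the layer and symbol of one of its two sides.
2. Across cells, a short content is followed by a short content of the same layer. A long content is followed by a long content of the same type, or by a short content of one of its two layers.
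3. The long contents follow the run of the automaton from its start state. Every long letter in the last cell has an accepting state.

These rules constrain only the first letter and consecutive pairs of letters, and every legal prefix can be completed by switching to short letters. Generate letters $d_1,d_2,\dots$ by choosing uniformly among the legal next letters, starting afresh after each block. This is a finite Markov chain. Its blocks are independent, identically distributed and almost surely finite, and every block has positive probability.

A block ending in a short letter *denotes* the vertex of that layer spelled by its short letters and by the matching side of its long letters. An all-long block spells an edge, and denotes the first endpoint. By (S1) and rule 3, we have the following.

- **(S3)** When a block ends, every agent knows that it has ended. The agent also knows either the denoted vertex or an edge having that vertex as an endpoint.

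**The states.** Put $u_t=u(j)$ if a block denoting a vertex of layer $j$ ends at time $t$, and put $u_t=0$ otherwise. This *jump* is a function of $d_t$. Let the *noise* $\xi_1,\xi_2,\dots$ be independent of the letters, with each term independently uniform on the set consisting of 0 and the $D$ unit vectors. Define
$$z_t=\sum_{r\le t}(u_r+\xi_r),\qquad s_t=(d_t,[z_t]).$$

Take $d_0$ to be the final letter of an all-short one-cell block of layer 0, and keep only reachable states. From any state the chain can finish its block and then repeat this one-cell block while the noise returns the point to $[0]$. The chain is therefore irreducible. It can also return from $s_0$ to $s_0$ in $K$ steps.

**The rewards.** Each action is a vector in $\mathbb F_2^D$. The agents *win* reward 1 at time $t$ if some member of $[z_t]$ lies within distance $K$ of every agent's action. Otherwise the reward is 0. Since $D>2K$, at most one member can have this property.

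### 5.3 Formal Correctness Argument

**Lemma 5** *If the machine does not halt, the agents can win at every step.*

**Proof:** Define $\tilde u(j,x)=u(j)$ for $0<j<D$. For $j\in\{0,D\}$, let $\tilde u(j,x)=0$ if $x$ is a configuration from which the machine halts without leaving its $|x|$ cells, and let $\tilde u(j,x)=\mathbf 1$ otherwise.

Then $\tilde u(j,x)\in[u(j)]$, and $\tilde u$ is constant across twisted edges. In layers 0 and $D$ it equals 0 on halting configurations and $\mathbf 1$ on initial ones. Hence it changes by at most one bit across every edge.

Define $\tilde z_t\in[z_t]$ by replacing each jump with the value of $\tilde u$ at the denoted vertex. By (S3), each agent knows each of these jumps to within one bit by the time it occurs.

Suppose an agent knows $\tilde z_r$, as it does for $r=0$. At most one block ends in any $K$ steps, so at time $r+\ell$, for $\ell\le K$, it can estimate $\tilde z_{r+\ell}$ to within distance $\ell+1$. At its next sample it learns $[\tilde z_{r+\ell}]$. Since $D>2(K+1)$, it recovers $\tilde z_{r+\ell}$ as the member nearer to its estimate. Between samples $\ell\le K-1$, so its estimate is always within distance $K$ of $\tilde z_t$. Every agent plays its estimate. ∎

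For the other direction we need two analytic lemmas. All norms are $L^2$ norms with respect to the relevant probability distribution. For contractions $M_1,\dots,M_m$, telescoping gives
$$\|g-M_1\cdots M_mg\|\le\sum_i\|g-M_ig\|.\tag{1}$$

**Definition:** Let $x,x'$ be random variables with the same full-support distribution on a finite set, such that $\Pr[x'=x\mid x]>0$ for every $x$. Let $c(x,x')=\pm1$, with $c(x,x)=1$. The operator $Mg(x)=\mathbb E[c(x,x')g(x')\mid x]$ is a *signed average*. Its *moves* are the pairs $(x,x')$ of positive probability.

**Lemma 6** *Signed averages are contractions. If $M_1,\dots,M_m$ are signed averages on the same space and $\|M_1\cdots M_mg\|=\|g\|$, then $g(x)=c(x,x')g(x')$ for every move of every $M_i$.*

**Proof:** The first statement is Jensen's inequality. Equality for $M_m$ forces $c(x,x')g(x')$ to be the same for all moves from a given $x$. One such move is $(x,x)$, so this value is $g(x)$. Thus $M_mg=g$, and we continue with $M_{m-1}$. ∎

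The next lemma says that the noise gives the agents almost nothing to agree on, however long they watch it. Its proof is in Appendix B.

**Lemma 7** *Let $w_r=\xi_1+\dots+\xi_r$, and let $\mathbb E_i$ denote conditional expectation given $(w_r:r\in Z_i,\ r\le t)$. There is a constant $\gamma$, depending only on the schedule, such that for every $t$ and every function $F$ of $\xi_1,\dots,\xi_t$,*
$$\|F-\mathbb EF\|\le\gamma\sum_i\|F-\mathbb E_iF\|.$$

Now fix a time $t$ and a joint policy, and let $\eta$ be the probability of losing at time $t$. Write $\omega=(d,\xi)$ for the letters and noise through time $t$.

**Definition:** Put $F(\omega)=1$ if the agents win at time $t$ with the representative $z_t$, put $F(\omega)=-1$ if they win with $z_t+\mathbf 1$, and put $F(\omega)=0$ if they lose.

**Definition:** Two blocks of equal length are *neighbors* if some agent samples the same letters in both. By (S3), they denote equal or adjacent vertices. Their *sign* is $-1$ if the two layers are 0 and $D$, and $+1$ otherwise. If some agent samples the same letters in $d$ and $d'$, let $c(d,d')$ be the product of the signs of their corresponding completed blocks.

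The jumps of two neighbors differ by $\mathbf 1$ if their sign is $-1$, and by at most one bit otherwise.

**Lemma 8** *Suppose that $\omega$ and $\omega'$ each have the distribution of the process and always give agent $i$ the same view. Then*
$$\|F(\omega)-c(d,d')F(\omega')\|\le\sqrt{2\eta}.$$

**Proof:** Let $\kappa_r$ be $\mathbf 1$ if an odd number of the block pairs completed by time $r$ have sign $-1$, and 0 otherwise. Put $\Delta_r=z_r+z'_r+\kappa_r$. In any $\ell\le K$ steps, $\Delta$ changes by at most $2\ell+1$ bits.

At times sampled by agent $i$, we have $\Delta_r\in\{0,\mathbf 1\}$. Since $\Delta_0=0$ and $2K+1<D$, induction shows that $\Delta_r=0$ at all these times. Hence $\Delta_t$ has weight at most $2K-1$.

Suppose both runs win, with representatives $z_t+\phi$ and $z'_t+\phi'$. Agent $i$ plays the same action in both, so these representatives are within distance $2K$ of each other. The vector $\kappa_t+\phi+\phi'\in\{0,\mathbf 1\}$ then has weight at most $4K-1<D$, so it is 0. This says that $F(\omega)=c(d,d')F(\omega')$.

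The probability that either run loses is at most $2\eta$, and in that event the difference has absolute value at most 1. ∎

For each $i$, let $\omega'$ be a conditionally independent copy of $\omega$ given the view of agent $i$. Define a signed average on functions of the letters alone by
$$M_ig(d)=\mathbb E[c(d,d')g(d')\mid d].$$

**Lemma 9** *If the machine halts, then $\|M_1\cdots M_mg\|\to0$ as $t\to\infty$, uniformly over functions $g$ with $|g|\le1$.*

**Proof:** Call the connected components of the neighbor relation *classes*. Each class is finite, because its blocks have equal length.

*Some class contains a closed walk whose signs multiply to $-1$.* Choose $k$ large enough to hold the computation, and let $x\in\Gamma^k$ be its halting configuration. From $(0,x)$, climb through the layers to the initial configuration in layer $D$. Then follow the computation along twisted edges back to $(0,x)$. These edges alternate between layers $D$ and 0, so an odd number of them is used.

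Replace each edge of this walk by a sequence of blocks. Start from the all-short block of one endpoint, lengthen the long prefix one letter at a time until the block is all long, and then shorten it toward the other endpoint. Consecutive blocks differ in one letter, so by (S2) they are neighbors. The denoted vertex changes exactly once for each edge. The signs therefore multiply to $-1$. Call the class containing these blocks $B$.

*The operators factor over blocks.* Call a block *settled* if it ends by time $t-K$. Every agent's view determines the number of settled blocks and their classes. We condition on this information, which every $M_i$ preserves. The settled blocks and the remaining letters are then independent.

The view of agent $i$ is equivalent to its sampled letters together with the increments $[z_{r'}+z_r]$ over its consecutive sampling gaps $(r,r']$, the first of which starts at 0. Each gap contains at most one block end. Group each settled block with the noise in the gap containing its end, and put everything else into one final group. These groups are independent, and the view is a tuple of functions of the separate groups. Resampling given the view thus acts independently on each group.

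Since $c$ is a product over blocks, $M_i$ is a tensor product of signed averages, one for each settled block and one for the remaining letters. All blocks start at the same phase of the schedule, so the factor for a settled block depends only on $i$ and on its class.

*Each occurrence of $B$ contracts.* Let $M_i^B$ be the factor for class $B$. Any two blocks in $B$ in which agent $i$ samples the same letters form a move of $M_i^B$. Indeed, up to complementation their jumps differ by at most one bit, which one noise step can absorb.

Suppose $M_1^B\cdots M_m^B$ preserves the norm of a function. By Lemma 6, that function has constant absolute value on $B$. Following the closed walk shows that one of its values equals its own negative, so the function is zero. As $B$ is finite, the product has operator norm $\theta<1$.

All other factors are contractions. If $J_t$ is the number of settled blocks in $B$, we conclude that
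$$\|M_1\cdots M_mg\|^2\le\mathbb E\,\theta^{2J_t}.$$
The class $B$ has positive probability, so $J_t\to\infty$ almost surely and the right side tends to 0. ∎

**Theorem 3** *Fix a schedule with no common time. There are a constant $\delta>0$ and an algorithm that converts any Turing machine into an uncontrolled process, with an irreducible chain and rewards in $\{0,1\}$, such that:*

- *if the machine does not halt, then $V_T=T$ for all $T$;*
- *if it halts, then the long-run value is at most $1-\delta$.*

*The action sets depend only on the schedule. For two agents, $1-\delta$ can be replaced by any fixed $0<\varepsilon<1$, with action sets that also depend on $\varepsilon$.*

**Proof:** Lemma 5 gives the first case. Suppose the machine halts, and put $g(d)=\mathbb E[F\mid d]$.

First keep $d$ fixed and resample the noise given the values $w_r$ at the times sampled by agent $i$. This preserves that agent's view, and $c(d,d)=1$. Lemma 8 and Jensen's inequality give $\|F-\mathbb E_iF\|\le\sqrt{2\eta}$, where $\mathbb E_i$ acts on the noise only. Applying Lemma 7 for each $d$, and then the triangle inequality, yields
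$$\|F-g\|\le\gamma m\sqrt{2\eta}.$$

Next use the coupling that defines $M_i$, and set $\beta=(2\gamma m+1)\sqrt{2\eta}$. Lemma 8 and the last bound give $\|g(d)-c(d,d')g(d')\|\le\beta$. Hence $\|g-M_ig\|\le\beta$. By (1) and Lemma 9,
$$\sqrt{1-\eta}=\|F\|\le\|F-g\|+\|g-M_1\cdots M_mg\|+\|M_1\cdots M_mg\|\le(m+1)\beta+o(1),$$
where the last term tends to 0 uniformly over policies.

Consequently there is a $\delta>0$, depending only on $\gamma$ and $m$, such that $\eta\ge\delta$ for every policy and all sufficiently large $t$. This proves the second case.

For two agents, run $j$ independent copies of the chain and pay 1 when all copies are won. The product chain is irreducible on its reachable states, because every copy can reach $s_0$ at a multiple of $K$ and return there every $K$ steps. The decision at time $t$ is the $j$-fold parallel repetition of a two-player game whose questions are the views. That game has $2^D$ answers per player. If the machine halts, its value is at most $1-\delta$ for all large $t$. Fact 2 supplies a suitable $j$ that depends on neither $t$ nor the machine. ∎

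**Corollary 2** *If one agent sees the exact state at odd times and the other at even times, no algorithm approximates the long-run value to within any fixed additive error below 1/2. This holds even for uncontrolled irreducible chains with rewards in $\{0,1\}$.*

## 6 Discussion

The NEXP lower bound of Bernstein et al. survives when each agent is shown the entire state every second step and no action affects the state. Within our model, this bound on the age of an agent's information cannot be reduced, since agents that always see the current state face an ordinary MDP.

The results also identify what dynamic programming gains from periodic sharing. A simultaneous observation lets all agents discard their histories together. Staggered observations, however frequent, do not. An agent's old samples then tell it nothing more about the future of an uncontrolled chain, but they still tell it what its partners will do. One common observation per period lowers the complexity from NEXP to NP and makes the long-run value computable.

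Two questions remain open. For uncontrolled processes with a unary horizon, we obtain only an inverse-polynomial gap, and we do not know whether a constant gap is NEXP-hard. For three or more agents, Theorem 3 gives a constant gap, but our amplification to 1 versus $\varepsilon$ uses a theorem specific to two players.

## A Proof of Lemma 1

We use a routing network, as is customary in proof checking (see Polishchuk & Spielman, 1994), and a sortedness test in the style of Ergün et al. (2000).

**From formulas to RING.** Consider Boolean tables $g:\mathbb Z_{2^n}\to\{0,1\}$ and a 3CNF formula whose variables have the form $g(x+h)$, for a single free position $x$. Make a layer in $U_1$ for each clause, whose label selects one of its three literals. Make a layer in $U_2$ for each table, with label 1 meaning true. For each literal occurrence, add a constraint with the corresponding shift saying that the literal is true if selected.

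If the formula can be made true at every $x$, all edges can be satisfied. Conversely, at any $x$ where the tables of a labeling falsify the formula, some edge $(e,x)$ is violated. Taking $n=1$ and all shifts zero gives NP-hardness.

For NEXP-hardness, we place a *record* of polynomially many bits at each $x$ and give a polynomial-time test that reads the records at polynomially many fixed shifts of $x$. The Cook–Levin construction turns such a test into a formula of the above kind, using extra tables for its auxiliary variables. It suffices to show that the test can pass everywhere on yes-inputs and must fail at an inverse-polynomial fraction of positions on no-inputs.

**The test.** Take the verifier of Fact 1. Assume that it uses $r\ge1$ coins and makes $q$ queries of equal length, where $q$ is a power of two. Put $n=r+\log_2q$. A number $y<2^n$ names query $y\bmod q$ on coin sequence $\lfloor y/q\rfloor$.

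A *packet* consists of a query string and an answer bit. For packets, write $\pi\preceq\pi'$ if they are equal or if the query of $\pi$ is lexicographically strictly smaller. This relation is transitive, and comparable packets never give different answers to the same query.

By Beneš (1964), there is an explicit sequence of coordinates $j_1,\dots,j_{2n-1}$ such that every permutation of $\{0,1\}^n$ can be carried out in $2n-1$ stages, where stage $l$ swaps some pairs of strings that differ only in coordinate $j_l$.

The record at $x$ contains a counter $y(x)\in\mathbb Z_{2^n}$ and packets $\pi_0(x),\dots,\pi_{2n-1}(x)$. Write $\pi_*$ for $\pi_{2n-1}$. The test at $x$ checks the following.

1. For every $0\le j<n$, we have $y(x+2^j)=y(x)+2^j$.
2. The packet $\pi_0(x)$ carries the query named by $y(x)$. If $q$ divides $y(x)$, the verifier on coins $y(x)/q$ accepts the answers in $\pi_0(x),\dots,\pi_0(x+q-1)$.
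3. For each stage $l$, let $x'=x+2^{j_l}$ if the bit of weight $2^{j_l}$ in $y(x)$ is 0, and $x'=x-2^{j_l}$ otherwise. Then $(\pi_l(x),\pi_l(x'))$ is a rearrangement of $(\pi_{l-1}(x),\pi_{l-1}(x'))$.
4. Whenever $y(x)+2^j<2^n$ as integers, we have $\pi_*(x)\preceq\pi_*(x+2^j)$.

On a yes-input, take $y(x)=x$, fill in the answers from an oracle that is always accepted, and route the packets into sorted order. All tests pass.

**Soundness.** Suppose the test fails at an $\eta$ fraction of positions. The *route* from $x$ to $x+h$ adds the powers of two in the binary expansion of $h$ in increasing order. For fixed $h$ and uniform $x$, each of its at most $n+1$ points is uniform.

By check 1, the quantity $y(x)-x$ agrees at two independent uniform positions with probability at least $1-n\eta$. After translating all records, we may therefore assume that $y(x)=x$ outside an $n\eta$ fraction. Call $x$ *good* if it passes the test and $y(x)=x$. The fraction of other positions is $\eta'\le(n+1)\eta$.

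At each stage, check 3 supplies a swap or an identity on every pair that has a good member. Use the identity on the remaining pairs. Composing these permutations gives a permutation $\varphi$ with $\pi_*(\varphi(x))=\pi_0(x)$ outside a $2n\eta'$ fraction of positions.

Call a route *clean* if all its points are good. Call $x$ *reliable* if, for every $0\le j\le n$, both of the following hold:

- Fewer than a quarter of the $h\in[0,2^j)$ give an unclean route from $x$ to $x+h$.
- Fewer than a quarter give an unclean route from $x-h$ to $x$.

By Markov's inequality, at most an $8(n+1)^2\eta'$ fraction of positions is unreliable.

Let $x<x'$ be reliable, and choose the least $j$ with $2^j>x'-x$. The interval $[x,x']$ has more than $2^{j-1}$ points. One of them therefore has both a clean route from $x$ and a clean route to $x'$. Check 4 and transitivity give $\pi_*(x)\preceq\pi_*(x')$.

Thus the final packets at reliable positions agree with a single oracle. All but an $O(n^3\eta)$ fraction of positions are good and hold an initial packet that agrees with this oracle. By check 2, the verifier accepts it with probability $1-O(qn^3\eta)$. On a no-input this forces $\eta=\Omega(1/(qn^3))$. ∎

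## B Proof of Lemma 7

The first step below follows the tensorization argument of Witsenhausen (1975). The second is a contraction argument of the kind introduced by Dobrushin (1968).

The walk $w$ is irreducible and aperiodic on $\mathbb F_2^D$. Choose $\Lambda$ so that every $\Lambda$-step transition probability lies between $0.99\cdot2^{-D}$ and $1.01\cdot2^{-D}$. For $j\in\{0,1\}$, let $G_j$ be the tuple of values $w_r$ with $1\le r\le t$ and $r\equiv j\Lambda\pmod{2\Lambda}$. Let $Q_j$ denote conditional expectation given $G_j$.

**Step 1: $F$ is close to $Q_jF$.** Given $G_j$, the walk breaks into independent pieces of at most $2\Lambda$ steps. Each has both endpoints fixed, except that the last may have a free end. Only finitely many kinds of piece occur, counting their endpoints and their phase in the schedule.

The possible paths of a piece are connected by changes at a single time. To see this, note that exchanging two adjacent steps is such a change, and so is replacing two equal adjacent steps by zeros. These operations reduce any path to a sorted list of distinct unit steps followed by zeros, and this list is determined by the endpoints. If the end is free, we can also move any step to the end and replace it by zero.

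Let $N_i$ denote conditional expectation given $G_j$ and the values of the walk at the times sampled by agent $i$. For each value of $G_j$, this operator is a tensor product over the pieces, and its factors are signed averages with all signs $+1$. By (S2), each single-time change is a move for some $i$. Lemma 6 then shows that, on one piece, the product of the $m$ factors has norm less than 1 on mean-zero functions. Let $\rho<1$ bound these norms over all kinds of piece.

Each such product fixes constants and preserves the mean-zero subspace. Decomposing the function space of every piece into these two orthogonal parts shows that $N_1\cdots N_m$ has norm at most $\rho$ on functions of conditional mean zero given $G_j$. Apply (1) to $F-Q_jF$. Since $N_i$ conditions on more information than $\mathbb E_i$, we obtain
$$(1-\rho)\|F-Q_jF\|\le\sum_i\|F-N_iF\|\le\sum_i\|F-\mathbb E_iF\|.\tag{2}$$

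**Step 2: $G_0$ and $G_1$ are weakly correlated.** Given either tuple, the coordinates of the other are independent. The distribution of each depends only on its at most two neighbors, and its probabilities are within a factor $(1.01/0.99)^2$ of uniform. Any two such distributions are within total variation distance $0.05$.

Define the Lipschitz constant of a function of a tuple as the largest change caused by altering one coordinate. Altering one conditioning coordinate affects at most two of the conditional distributions. Hence taking conditional expectation from one tuple to the other multiplies the Lipschitz constant by at most $0.1$.

Every nonconstant eigenfunction of the self-adjoint operator $Q_0Q_1Q_0$, acting on functions of $G_0$, therefore has eigenvalue at most $0.01$. It follows that $Q_0Q_1$ has norm at most $0.1$ on mean-zero functions. Applying (1) to $F-\mathbb EF$ gives
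$$0.9\,\|F-\mathbb EF\|\le\|F-Q_0F\|+\|F-Q_1F\|.$$
Together with (2), this proves the lemma with $\gamma=3/(1-\rho)$. ∎

## References

Allen, M., & Zilberstein, S. (2009). Complexity of decentralized control: Special cases. *NIPS*.

Babai, L., Fortnow, L., & Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1.

Beneš, V. E. (1964). Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43.

Bernstein, D. S., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27.

Berwanger, D., & Mathew, A. B. (2017). Infinite games with finite knowledge gaps. *Information and Computation*, 254. arXiv:1411.5820.

Berwanger, D., & van den Bogaard, M. (2015). Consensus game acceptors and iterated transductions. arXiv:1501.07131.

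Dobrushin, R. L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications*, 13.

Ergün, F., Kannan, S., Kumar, R., Rubinfeld, R., & Viswanathan, M. (2000). Spot-checkers. *Journal of Computer and System Sciences*, 60.

Goldman, C. V., & Zilberstein, S. (2004). Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22.

Halpern, J. Y., & Moses, Y. (1990). Knowledge and common knowledge in a distributed environment. *Journal of the ACM*, 37.

Hsu, K., & Marcus, S. I. (1982). Decentralized control of finite state Markov processes. *IEEE Transactions on Automatic Control*, 27.

Madani, O., Hanks, S., & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147.

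Ooi, J. M., & Wornell, G. W. (1996). Decentralized control of a multiple access broadcast channel: Performance bounds. *IEEE Conference on Decision and Control*.

Polishchuk, A., & Spielman, D. A. (1994). Nearly-linear size holographic proofs. *STOC*.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Rabinovich, Z., Goldman, C. V., & Rosenschein, J. S. (2003). The complexity of multiagent systems: The price of silence. *AAMAS*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27.

Rossi, F., & Shell, D. A. (2022). Planning under periodic observations: Bounds and bounding-based solutions. arXiv:2208.03351.

Rubinstein, A. (1989). The electronic mail game: Strategic behavior under "almost common knowledge." *American Economic Review*, 79.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28.

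Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, 93.
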